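# Convergence of an SVD-free ADMM for Internet traffic data recovery with penalties sublinear in the Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Ling, Liu and Yang proposed an ADMM without T-SVD for spatio-temporal regularized tensor completion. Their convergence theorem shows that cluster points are stationary. It requires penalties $\beta_i>a_i^2/\gamma$, where $a_1,a_2$ are the Lipschitz constants of the regularizers' gradients and $\gamma$ is a ridge weight. We prove that the same algorithm converges as a whole sequence to a stationary point, from every starting point, under a much weaker explicit condition. In particular, equal penalties $\beta\ge(\lambda a^2/2)^{1/3}$ suffice, where $a=\max_i a_i$ and $\lambda$ weights the factorization residual. When $\gamma\le\min_i\beta_i$, the condition is sharp up to a factor of 2 over all regularization matrices with prescribed norms. For the difference matrices of the original model, with equal weights and unrestricted tensor size, the order $a^{2/3}$ is optimal up to a logarithmic factor. Both lower bounds come from exact periodic orbits.

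**Keywords:** Internet traffic data recovery, tensor completion, nonconvex ADMM, penalty parameter, periodic orbit

## 1 Introduction

Traffic measurements are often incomplete, and their recovery relies on low rank and on regularity in time. Zhang et al. [2] combined these two properties in a matrix model, and Li et al. [3] did so with the tensor nuclear norm. He et al. [4] replaced that norm by a factorization in order to avoid singular value decompositions. Using the higher-order T-product of [5], Duan et al. [1] arrived at the fourth-order model

$$
\begin{aligned}
\min_{X,U,V}\ F(X,U,V):={}&\tfrac12(\|U\|^2+\|V\|^2)+\tfrac\lambda2\|X-U*_LV\|^2+\gamma\|X\|^2\\
&+\tfrac{\alpha_1}2\|H\,\mathrm{Mat}_1(X)\|^2+\tfrac{\alpha_2}2\|K\,\mathrm{Mat}_2(X)\|^2\\
\text{s.t. }\ &P_\Omega X=P_\Omega M,
\end{aligned}\tag{1}
$$

which they solve by the alternating direction method of multipliers (ADMM) with penalties $\beta_1,\beta_2$. Put

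$$a_1=\alpha_1\sigma_1(H^\top H)+\gamma,\qquad a_2=\alpha_2\sigma_1(K^\top K)+\gamma .\tag{2}$$

Their convergence result [1, Theorems 2 and 3], modelled on [6], assumes

$$\beta_i(\beta_i+\gamma)>2a_i^2\quad\text{and}\quad\beta_i\gamma>a_i^2\qquad(i=1,2).$$

It concludes that the iterates are bounded and that every cluster point is stationary. None of the parameter settings in their experiments satisfies these assumptions. One setting uses $\beta_2=10$ where the theorem asks for more than $6\times10^7$.

The general theory of nonconvex ADMM does not close this gap. The analyses in [7–9], and those for multi-convex and multiaffine problems in [10–12], take the penalty to be at least proportional to the Lipschitz constant of the smooth block. The sharpest result of this kind that we know is due to Themelis and Patrinos [13]. For two blocks, one convex with an $a$-Lipschitz gradient and the other merely lower semicontinuous, they show that $\beta>a$ suffices and that this bound is tight. Lin et al. [14] recently treated problems without a smooth last block, again for sufficiently large penalties. This leaves the question of how large the penalties really have to be for Model (1).

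We show that they can grow sublinearly in $a_i$. The algorithm is left unchanged.

- **Convergence (Theorem 2).** Under Condition (C) of Section 4, the whole sequence converges to a stationary point, for all data, sampling sets, factor sizes and starting points. The case $\gamma=0$ is allowed. With $a=\max_i a_i$ and $\beta_1=\beta_2=\beta$, the condition holds as soon as
$$\beta\ \ge\ \min\Big\{\frac a2,\ \Big(\frac{\lambda a^2}{2}\Big)^{1/3},\ \frac{8a^2}{3\lambda}\Big\}.$$
- **Sharpness (Theorem 3).** Suppose that $\gamma\le\min_i\beta_i$ and that (C) fails for $(2\beta_1,2\beta_2)$. Then the algorithm with penalties $(\beta_1,\beta_2)$ has a nonstationary periodic orbit on some instance with the given $a_1,a_2$. Here $H,K$ need not be difference matrices.
- **Difference matrices (Theorem 4).** Take the matrices $H,K$ of [1] and $\alpha_1=\alpha_2=\alpha$, and fix $\lambda,\gamma$. As $\alpha\to\infty$, such orbits occur on sufficiently large tensors with equal penalties of order $(\alpha/\log\alpha)^{2/3}$.

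The gain comes from the two factor updates. They decrease the objective by a fixed multiple of the squared change in the *product* $U*_LV$, and we use this decrease to offset the ascent caused by the multipliers.

Several tools are borrowed. The exact decrease of ridge regression steps is used by Hastie et al. [15]. Subtracting consecutive optimality conditions goes back at least to He and Yuan [16], and it enters a nonconvex potential function in [17]. Our frequency-domain viewpoint follows [18], and the use of rotating cycles as counterexamples is inspired by [19]. The passage from descent to convergence is the standard argument of [20].

Section 2 fixes notation and Section 3 recalls the algorithm. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 examines the parameters used in [1], and Section 7 concludes.

## 2 Preliminary

Capital letters denote tensors or matrices, $\|\cdot\|$ is the Frobenius norm, and $\sigma_1$ is the largest singular value. The mode-$k$ unfolding is $\mathrm{Mat}_k$. The projection onto the observed entries is $P_\Omega$, and $P=I-P_\Omega$. For a sequence we write $\Delta X^q=X^q-X^{q-1}$.

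**Definition 1** (T-product [5]). Let $L$ apply unitary matrices along modes 3 and 4. For $U\in\mathbb R^{n_1\times s\times n_3\times n_4}$ and $V\in\mathbb R^{s\times n_2\times n_3\times n_4}$, the product $U*_LV$ is obtained by multiplying corresponding frontal slices of $L(U)$ and $L(V)$ and then applying $L^{-1}$.

We assume that this product is real. This is true for real orthogonal transforms and for the normalized discrete Fourier transform (DFT) used in [1]. We need two published results.

**Lemma 1** (Łojasiewicz inequality [21]; uniform version in [20]). Let $\Psi$ be a polynomial on a Euclidean affine space, with constant value $\Psi^*$ on a compact set. There are $\theta\in(0,1)$ and $c>0$ such that $|\Psi-\Psi^*|^\theta\le c\|\nabla\Psi\|$ on a neighborhood of that set.

**Lemma 2** (Minimax theorem [22]). Let $\Gamma(\kappa,p)$ be continuous on a product of compact convex sets, concave in $\kappa$ and convex in $p$. Then $\max_\kappa\min_p\Gamma=\min_p\max_\kappa\Gamma$.

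## 3 Model and algorithm

### 3.1 The split model

Throughout, $\lambda,\alpha_i,\beta_i>0$ and $\gamma\ge0$. Unless stated otherwise, $H$ and $K$ are arbitrary real matrices with $n_1$ and $n_2$ columns. In [1] they are first-order difference matrices.

Let $A_1$ multiply the mode-1 fibers by $\alpha_1H^\top H+\gamma I$, and let $A_2$ multiply the mode-2 fibers by $\alpha_2K^\top K+\gamma I$. Then $A_i$ is self-adjoint with spectrum in $[\gamma,a_i]$. The last three terms of $F$ add up to $\frac12\sum_i\langle X,A_iX\rangle$.

Introducing copies $Y_1=Y_2=X$, called $\mathcal Y,\mathcal Z$ in [1], gives the augmented Lagrangian

$$
\begin{aligned}
\mathcal L(\Theta)={}&\tfrac12(\|U\|^2+\|V\|^2)+\tfrac\lambda2\|X-U*_LV\|^2\\
&+\sum_{i=1}^2\Big(\tfrac12\langle Y_i,A_iY_i\rangle+\langle W_i,X-Y_i\rangle+\tfrac{\beta_i}2\|X-Y_i\|^2\Big),
\end{aligned}\tag{3}
$$

where $\Theta=(X,U,V,Y_1,Y_2,W_1,W_2)$.

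### 3.2 The algorithm and its optimality conditions

**Algorithm 1** (SRdTPD of [1], without its stopping test). Choose any $\Theta^0$. For $q=0,1,\dots$, perform the following steps, always using the latest values.

1. Minimize $\mathcal L$ in $X$ subject to $P_\Omega X=P_\Omega M$.
2. Minimize $\mathcal L$ in $U$, and then in $V$.
3. Minimize $\mathcal L$ in $Y_1$ and $Y_2$.
4. Set $W_i^{q+1}=W_i^q+\beta_i(X^{q+1}-Y_i^{q+1})$.

Write $C^q=U^q*_LV^q$ and $B_i=A_i/\beta_i$. Steps 1, 3 and 4 are together equivalent to

$$P_\Omega X^{q+1}=P_\Omega M,\qquad P\Big[\lambda(X^{q+1}-C^q)+\sum_i\big(W_i^{q+1}+\beta_i\Delta Y_i^{q+1}\big)\Big]=0,\tag{4}$$

$$W_i^{q+1}=A_iY_i^{q+1},\qquad \Delta W_i^{q+1}=\beta_i(X^{q+1}-Y_i^{q+1}).\tag{5}$$

In particular,

$$X^q=Y_i^q+B_i\Delta Y_i^q\qquad(q\ge2).\tag{6}$$

As in [1], we call $\Theta$ *stationary* if it satisfies the KKT conditions

$$P_\Omega X=P_\Omega M,\quad Y_i=X,\quad W_i=A_iX,\quad P\nabla_XF=0,\quad\nabla_UF=0,\quad\nabla_VF=0.$$

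Every subproblem is a strongly convex quadratic. Hence the map $\Theta^q\mapsto\Theta^{q+1}$ is continuous, and its fixed points are exactly the stationary points.

## 4 Convergence analysis

For $\kappa\ge0$ define

$$
\varphi_i(\kappa,t)=\beta_i+\big(\kappa+\tfrac12\big)t-\frac{t^2}{\beta_i},\qquad
m_i(\kappa)=\min\Big\{\varphi_i(\kappa,\gamma),\ \varphi_i(\kappa,a_i),\ \frac{(\kappa+1)\beta_i}{2}\Big\}.
$$

The numbers $m_i(\kappa)$ may be negative. Our hypothesis is

$$\lambda\big(\kappa^2-\kappa-\tfrac12\big)<m_1(\kappa)+m_2(\kappa)\quad\text{for some }\kappa\ge0.\tag{C}$$

**Proposition 1.** For $q\ge2$, put $x=\Delta X^{q+1}$, $y_i=\Delta Y_i^{q+1}$ and $y_i'=\Delta Y_i^q$. Then $x=y_i+B_i(y_i-y_i')$, and

$$
\begin{aligned}
\mathcal L(\Theta^{q+1})-\mathcal L(\Theta^q)\le{}&-\tfrac{\lambda+\beta_1+\beta_2}2\|x\|^2-\tfrac12\|\Delta U^{q+1}\|^2-\tfrac12\|\Delta V^{q+1}\|^2\\
&-\tfrac\lambda4\|\Delta C^{q+1}\|^2-\sum_i\Big\langle y_i,\Big(\tfrac{\beta_i}2I+\tfrac12A_i-\tfrac1{\beta_i}A_i^2\Big)y_i\Big\rangle,
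\end{aligned}\tag{7}
$$

$$\lambda\langle\Delta C^q,x\rangle=\lambda\|x\|^2+\sum_i\langle x,A_iy_i+\beta_i(y_i-y_i')\rangle.\tag{8}$$

*Proof:* The first identity follows from (6).

Minimizing a quadratic exactly lowers it by half its Hessian form evaluated at the step. Thus Step 1 lowers $\mathcal L$ by $\frac12(\lambda+\beta_1+\beta_2)\|x\|^2$, and Step 3 lowers it by $\frac12\sum_i\langle y_i,(A_i+\beta_iI)y_i\rangle$. Step 2 lowers it by

$$\tfrac12\|\Delta U^{q+1}\|^2+\tfrac12\|\Delta V^{q+1}\|^2+\tfrac\lambda2\|\Delta U^{q+1}*_LV^q\|^2+\tfrac\lambda2\|U^{q+1}*_L\Delta V^{q+1}\|^2 .$$

The two products add up to $\Delta C^{q+1}$, so the last two terms total at least $\frac\lambda4\|\Delta C^{q+1}\|^2$. By (5), Step 4 raises $\mathcal L$ by $\sum_i\|A_iy_i\|^2/\beta_i$. This proves (7).

For (8), subtract (4) at index $q-1$ from (4) at index $q$, use (5), and take the inner product with $x=Px$. ∎

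**Proposition 2.** Let $\kappa\ge0$ and $\varepsilon>0$, and set

$$\eta_i=\frac12-\frac{m_i(\kappa)-\varepsilon}{\beta_i},\qquad E_i=\beta_i\Big(\eta_iB_i+\frac\kappa2(I+B_i^2)\Big),\qquad S_i=E_i+\frac{\beta_i}2B_i^2(I-B_i).$$

Then $S_i\succeq0$. Moreover, whenever $x=y+B_i(y-y')$,

$$
\begin{aligned}
&\tfrac{\beta_i}2\|x\|^2+\Big\langle y,\Big(\tfrac{\beta_i}2I+\tfrac12A_i-\tfrac1{\beta_i}A_i^2\Big)y\Big\rangle+\kappa\langle x,A_iy+\beta_i(y-y')\rangle\\
&\qquad\ge(m_i(\kappa)-\varepsilon)\|x\|^2+\varepsilon\|y\|^2+\langle y,E_iy\rangle-\langle y',E_iy'\rangle .
\end{aligned}\tag{9}
$$

*Proof:* Drop the index $i$ and write $m=m_i(\kappa)-\varepsilon$. After diagonalizing $A_i$, we may replace it by a number $t\in[\gamma,a_i]$. Put $p=t/\beta$. The definition of $m_i$ and the concavity of $\varphi$ in $t$ give

$$\eta\ge-\kappa/2,\qquad \varphi(\kappa,t)-m\ge\varepsilon .$$

Since $x=(1+p)y-py'$, comparing coefficients yields the identity

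$$
\begin{aligned}
&\eta x^2+\big(\tfrac12+\tfrac p2-p^2\big)y^2+\kappa x\big((1+p)y-y'\big)\\
&\quad=(1+p)\Big(\eta p+\frac{\kappa(1+p)}2\Big)(y-y')^2+\frac{\varphi(\kappa,t)-m}\beta\,y^2+\Big(\eta p+\frac{\kappa(1+p^2)}2\Big)(y^2-y'^2).
\end{aligned}
$$

The first term on the right is nonnegative because $\eta\ge-\kappa/2$. Multiplying by $\beta$ gives (9).

Next, $2S/\beta=2\eta p+\kappa(1+p^2)+p^2(1-p)$. Using $\eta\ge-\kappa/2$, we get

$$2S/\beta\ge\kappa(1-p+p^2)+p^2(1-p)=\kappa+p(p-1)(\kappa-p).$$

The first form is nonnegative for $p\le1$, and the second for $1\le p\le\kappa$.

For $p\ge\max\{1,\kappa\}$, we use $m\le\varphi(\kappa,t)$ instead, which means $\eta\ge p^2-(\kappa+\frac12)p-\frac12$. It gives $2S/\beta\ge(p-\kappa)(p^2-1)\ge0$. ∎

Assume (C), fix a corresponding $\kappa$, and choose $\varepsilon>0$ so small that

$$\mu_0:=m_1(\kappa)+m_2(\kappa)-2\varepsilon-\lambda\big(\kappa^2-\kappa-\tfrac12\big)>0 .$$

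For $q\ge2$ define

$$\Phi^q=F(X^q,U^q,V^q)+\tfrac\lambda4\|\Delta C^q\|^2+\sum_i\langle\Delta Y_i^q,S_i\Delta Y_i^q\rangle,\tag{10}$$

$$d_q^2=\|\Delta X^q\|^2+\|\Delta U^q\|^2+\|\Delta V^q\|^2+\sum_i\|\Delta Y_i^q\|^2 .$$

**Theorem 1.** Under (C), with $\mu=\min\{\mu_0,\varepsilon,1/2\}$,

$$0\le\Phi^{q+1}\le\Phi^q-\mu d_{q+1}^2\qquad(q\ge2),\tag{11}$$

and the sequence $\{\Theta^q\}$ is bounded.

*Proof:* Let $r_i=X^q-Y_i^q$, so that $r_i=B_i\Delta Y_i^q$ by (6). Since $W_i^q=A_iY_i^q$, the $i$-th summand of (3) equals

$$\tfrac12\langle X^q,A_iX^q\rangle+\tfrac12\langle r_i,(\beta_iI-A_i)r_i\rangle .$$

Therefore

$$\Phi^q=\mathcal L(\Theta^q)+\tfrac\lambda4\|\Delta C^q\|^2+\sum_i\langle\Delta Y_i^q,E_i\Delta Y_i^q\rangle .$$

We use the notation of Proposition 1. Expanding $\|\frac12\Delta C^q-\kappa x\|^2\ge0$ and applying (8) gives

$$-\tfrac\lambda4\|\Delta C^q\|^2\le\lambda(\kappa^2-\kappa)\|x\|^2-\kappa\sum_i\langle x,A_iy_i+\beta_i(y_i-y_i')\rangle .$$

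Add this to (7) and apply (9) for $i=1,2$. The result is

$$\Phi^{q+1}-\Phi^q\le-\mu_0\|x\|^2-\tfrac12\|\Delta U^{q+1}\|^2-\tfrac12\|\Delta V^{q+1}\|^2-\varepsilon\sum_i\|y_i\|^2 .$$

Since $S_i\succeq0$, we also have $\Phi^q\ge F(X^q,U^q,V^q)\ge0$. This proves (11).

The bound $F(X^q,U^q,V^q)\le\Phi^2$ controls $U^q$, $V^q$ and $X^q-C^q$, and hence $X^q$. By (11), $d_q\to0$. Equations (6) and (5) then show that $Y_i^q$ and $W_i^q$ are bounded. ∎

**Theorem 2.** Suppose that (C) holds. For all $M$, $\Omega$, $s$ and $\Theta^0$, the iterates of Algorithm 1 satisfy $\sum_q\|\Theta^{q+1}-\Theta^q\|<\infty$ and converge to a stationary point.

*Proof:* By (10), $\Phi^q=\Psi(\xi^q)$, where

$$\xi^q=(X^q,U^q,V^q,\Delta C^q,\Delta Y_1^q,\Delta Y_2^q)$$

and $\Psi$ is a polynomial on the affine space defined by $P_\Omega X=P_\Omega M$.

We first show that $\|\nabla\Psi(\xi^q)\|=O(d_q)$. Boundedness gives $\|\Delta C^q\|=O(d_q)$, which handles the last three blocks. By (4)–(6),

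$$P\nabla_XF(X^q,U^q,V^q)=P\Big[-\lambda\Delta C^q+\sum_i(A_iB_i-\beta_iI)\Delta Y_i^q\Big]=O(d_q).$$

Step 2 gives $\nabla_VF(X^q,U^q,V^q)=0$ and $\nabla_UF(X^q,U^q,V^{q-1})=0$. Since $\nabla F$ is Lipschitz on bounded sets, $\nabla_UF(X^q,U^q,V^q)=O(d_q)$ as well.

Let $\Phi^*=\lim_q\Phi^q$. If $\Phi^q=\Phi^*$ for some $q$, then (11) shows that $d_k=0$ for all $k>q$. Otherwise, apply Lemma 1 on the compact set of cluster points of $\{\xi^q\}$. It gives $(\Phi^q-\Phi^*)^\theta\le c\,d_q$ for large $q$ and some $c>0$. Put $e_q=(\Phi^q-\Phi^*)^{1-\theta}$. By concavity and (11),

$$e_q-e_{q+1}\ge\frac{(1-\theta)\mu\,d_{q+1}^2}{c\,d_q}.$$

Hence $2d_{q+1}\le d_q+c'(e_q-e_{q+1})$ with $c'=c/((1-\theta)\mu)$. Summation gives $\sum_qd_q<\infty$.

In both cases, $\Delta W_i^q=A_i\Delta Y_i^q$ shows that $\{\Theta^q\}$ has finite length. Its limit is a fixed point of the continuous iteration map, and so is stationary. ∎

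**Corollary 1.** Each of the following implies (C):

- (a) $\displaystyle\max_i\frac{a_i}{\beta_i}\le1+\sqrt{\frac{\beta_1+\beta_2}{\lambda}}$;
- (b) $\displaystyle\frac{a_1^2}{\beta_1}+\frac{a_2^2}{\beta_2}\le\frac{3\lambda}4$;
- (c) $\beta_i\ge a_i/2$ for $i=1,2$.

*Proof:* (a) Let $\rho=\max_i a_i/\beta_i$ and $\kappa=\max\{1,\rho-\frac12\}$. Then $m_i(\kappa)\ge\beta_i$. The left side of (C) is either $-\lambda/2$ or $\lambda((\rho-1)^2-\frac34)$ with $\rho>\frac32$. In both cases it is less than $\beta_1+\beta_2$.

(b) Take $\kappa=\frac12$. The left side of (C) is $-3\lambda/4$, and $m_i(\frac12)>-a_i^2/\beta_i$.

(c) Take $\kappa=1$. For $0\le t\le2\beta_i$ we have $\varphi_i(1,t)=(2\beta_i-t)(t+\beta_i/2)/\beta_i\ge0$. Thus $m_i(1)\ge0$, while the left side of (C) is $-\lambda/2$. ∎

**Remark 1.** For $\beta_1=\beta_2$, the three cases give the bound displayed in the introduction. The assumptions of [1] force $\beta_i>a_i^2/\gamma\ge a_i$, so Theorem 2 contains [1, Theorem 3]. The proofs use only the bilinearity of $*_L$, and therefore apply to tensors of any order.

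## 5 Sharpness of the penalty condition

By a *cycle* we mean a periodic sequence generated by Algorithm 1 that contains no stationary point. Such a sequence has no stationary cluster point.

### 5.1 Construction of cycles

In this section, $L$ is the normalized DFT, $n_3=n_4=3$ and $s=1$. The sampling pattern is the same in every frontal slice.

To a complex matrix $Z$ we associate the real tensor whose transform equals $Z$ at frequency $(1,0)$, equals $\bar Z$ at frequency $(-1,0)$, and vanishes elsewhere. The operators $P$ and $A_i$ commute with $L$, and Step 2 separates over the transformed slices. Hence Algorithm 1 preserves tensors of this form and reduces to an iteration on complex matrices. That iteration consists of (4), (5) and

$$\big(\|V^q\|^2+\tfrac1\lambda\big)U^{q+1}=X^{q+1}(V^q)^*,\qquad\big(\|U^{q+1}\|^2+\tfrac1\lambda\big)V^{q+1}=(U^{q+1})^*X^{q+1}.\tag{12}$$

Here $U^q$ is a column, $V^q$ is a row, and $^*$ denotes the conjugate transpose.

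A *symmetric configuration* consists of the following.

- Permutation matrices $R_1,R_2$ with $R_k^2=I$, commuting with $H^\top H$ and $K^\top K$ respectively.
- Disjoint row sets $I_0,I_1$ exchanged by $R_1$, with $(H^\top H)_{I_0,I_1}=0$.
- Disjoint column sets $J_0,J_1$ exchanged by $R_2$, with $(K^\top K)_{J_0,J_1}=0$.
- A set of unobserved entries contained in $(I_1\times J_0)\cup(I_0\times J_1)$ and invariant under $Z\mapsto R_1ZR_2$.
- Nonzero real vectors $e$ and $f$, supported on $I_0$ and $J_0$ respectively.

Write $e'=R_1e$, $f'=R_2f$, $x=e'f^\top$ and $A=A_1+A_2$. Let $y=Py$ be the solution of $P(\lambda I+A)y=Px$.

**Proposition 3.** Suppose that a symmetric configuration satisfies

$$\sum_i\frac{\|A_iy\|^2}{\beta_i}>(\beta_1+\beta_2)\|y\|^2+\frac12\langle y,(\lambda I+A)y\rangle+\frac{\|x\|^2}{2\lambda}.\tag{13}$$

Then Algorithm 1 has a cycle for some data $M$.

*Proof:* By homogeneity, we may take $\|e\|=\|f\|=1$.

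*Step 1: response of the linear updates.* For $z=\exp(\mathrm i\omega)$ near 1, put $\delta=1-\bar z$ and

$$G(z)=\sum_i(A_i+\beta_i\delta I)(I+\delta B_i)^{-1},\qquad T(z)=\lambda\big(\lambda I+PG(z)P\big)^{-1}P.$$

Given an input $C^q=z^q\hat C$, the sequences

$$X^{q+1}=z^qT(z)\hat C,\qquad Y_i^q=(I+\delta B_i)^{-1}X^q,\qquad W_i^q=A_iY_i^q$$

solve (4) and (5) with zero data. Indeed, $\Delta Y_i^q=\delta Y_i^q$, so the sum over $i$ in (4) equals $G(z)X^{q+1}$.

The operator $G(z)$ is the sum of a left multiplication and a right multiplication. The blocks $I_1\times J_0$ and $I_0\times J_1$ share no row or column, so $T(z)$ preserves the matrices supported on each block. It also commutes with $Z\mapsto R_1ZR_2$, and $T(\bar z)=\overline{T(z)}$.

*Step 2: choice of the frequency.* Let $t=e'^\top(T(z)x)f$ and $w=\exp(\mathrm i\omega/2)$. We have $\delta=\mathrm i\omega+O(\omega^2)$ and

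$$G(z)=A+\delta\sum_i\big(\beta_iI-A_i^2/\beta_i\big)+O(\delta^2).$$

Expanding the inverse in $T(z)$ gives

$$\operatorname{Im}(t\bar w)=\lambda\omega\Big[\sum_i\frac{\|A_iy\|^2}{\beta_i}-(\beta_1+\beta_2)\|y\|^2-\frac12\langle y,(\lambda I+A)y\rangle\Big]+O(\omega^2).$$

By (13), we can fix a small positive rational multiple $\omega$ of $\pi$ with $\operatorname{Im}(t\bar w)>\tan(\omega/2)$. Then

$$\theta_v=\frac{\tan(\omega/2)}{2\operatorname{Im}(t\bar w)},\qquad\theta_u=\theta_v\cos(\omega/2)$$

both lie in $(0,\frac12)$. They satisfy $1/\theta_v-\bar w/\theta_u=2\mathrm i\operatorname{Im}(t\bar w)$, that is,

$$w/\theta_v-t=1/\theta_u-z\bar t.\tag{14}$$

Choose $u,v>0$ such that $u^2=\theta_u(2u^2+1/\lambda)$ and $v^2=\theta_v(2v^2+1/\lambda)$.

*Step 3: the orbit.* For all integers $q$, set

$$U^q=u(w^{-q}e+w^qe'),\qquad V^q=v(w^qf+w^{-q}f')^\top .$$

Then

$$C^q=uv\big(ef^\top+e'f'^\top+z^qx+z^{-q}R_1xR_2\big).$$

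Let $D=uv\,T(z)x$ and $D'=R_1\bar DR_2$. We seek data $M=M_1+R_1\bar M_1R_2$ with $M_1$ supported on $I_1\times J_1$, and we put

$$X^{q+1}=M+z^qD+z^{-q}D'.$$

The vanishing blocks of $H^\top H$ and $K^\top K$ give $PAM=0$. Also $PM=0$ and $P(ef^\top+e'f'^\top)=0$. Hence the constant sequences $X=Y_i=M$, $W_i=A_iM$ solve (4) and (5) for the constant part of $C^q$. Adding the responses from Step 1 at $z$ and $\bar z$, we obtain a solution of (4) and (5) with the above $X^{q+1}$, whatever $M_1$ is.

It remains to arrange (12). On the rows $I_1$ and the columns $J_1$, respectively, its two equations reduce to

$$M_1f'=g:=\frac{uv\,w}{\theta_v}e'-Df,\qquad e'^\top M_1=h^\top:=\frac{uv}{\theta_u}f'^\top-z\,e^\top D'.$$

The vectors $g$ and $h$ are supported on $I_1$ and $J_1$. Since $e'^\top Df=uv\,t$ and $e^\top D'f'=uv\,\bar t$, Equation (14) says exactly that $e'^\top g=h^\top f'$. Therefore

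$$M_1=gf'^\top+e'h^\top-(e'^\top g)\,e'f'^\top$$

satisfies both requirements.

The equations on $I_0$ and $J_0$ follow by symmetry, because $R_1\bar U^q=U^q$, $\bar V^qR_2=V^q$ and $R_1\bar X^qR_2=X^q$. On all other rows and columns, both sides of (12) vanish.

The resulting sequence is thus generated by Algorithm 1. It is periodic, and $U^{q+1}\ne U^q$ for every $q$. So it is a cycle. ∎

### 5.2 Regularization matrices with prescribed norms

**Theorem 3.** Let $\lambda,\alpha_i,\beta_i>0$, $0\le\gamma\le\min_i\beta_i$ and $a_i\ge\gamma$ be given. Suppose that (C) fails when $(\beta_1,\beta_2)$ is replaced by $(2\beta_1,2\beta_2)$. Then there are $H,K\in\mathbb R^{2\times4}$ satisfying (2), data $M\in\mathbb R^{4\times4\times3\times3}$ and a set $\Omega$ for which Algorithm 1 with penalties $(\beta_1,\beta_2)$ has a cycle.

*Proof:* For $\kappa\ge0$ and $p\in[0,1]^2$, define

$$\Gamma(\kappa,p)=\lambda\Big(\frac12+\kappa-\frac{\kappa^2}2\Big)+\sum_i\big[(1-p_i)\varphi_i(\kappa,\gamma)+p_i\varphi_i(\kappa,a_i)\big].$$

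Let a tilde mark quantities computed with the penalties $2\beta_i$. For $t\ge0$ we have $\tilde\varphi_i(\kappa/2,t)\ge\frac12\varphi_i(\kappa,t)$. Since $\gamma\le\beta_i$, we also have $(\kappa/2+1)\beta_i\ge\frac12\varphi_i(\kappa,\gamma)$. Hence

$$\tilde m_i(\kappa/2)\ge\tfrac12\min\{\varphi_i(\kappa,\gamma),\varphi_i(\kappa,a_i)\}.$$

The failure of (C) at $\kappa/2$ now gives

$$0\ge\lambda\Big(\frac12+\frac\kappa2-\frac{\kappa^2}4\Big)+\sum_i\tilde m_i(\kappa/2)\ge\frac\lambda4+\frac12\min_p\Gamma(\kappa,p).$$

Thus $\min_p\Gamma(\kappa,p)\le-\lambda/2$ for every $\kappa\ge0$. By Lemma 2, there is a single $p$ such that $\Gamma(\kappa,p)<0$ for all $0\le\kappa\le(\lambda+a_1+a_2)/\lambda$.

Put $\zeta=\lambda+\sum_i((1-p_i)\gamma+p_ia_i)$. At $\kappa=\zeta/\lambda$, this inequality reads

$$\sum_i\frac{(1-p_i)\gamma^2+p_ia_i^2}{\beta_i}>\beta_1+\beta_2+\frac\zeta2+\frac{\zeta^2}{2\lambda}.\tag{15}$$

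Take

$$H=\sqrt{\frac{a_1-\gamma}{\alpha_1}}\begin{pmatrix}\sqrt{p_1}&\sqrt{1-p_1}&0&0\\0&0&\sqrt{p_1}&\sqrt{1-p_1}\end{pmatrix},$$

and define $K$ in the same way from $a_2,\alpha_2,p_2$. Then (2) holds.

Let $R_1=R_2$ exchange the indices $(1,2)$ with $(3,4)$. Let $I_0=J_0=\{1\}$, let $e=f$ be the first unit vector, and leave only the entries $(3,1)$ and $(1,3)$ unobserved. This is a symmetric configuration with

$$y=x/\zeta,\qquad\|A_ix\|^2=(1-p_i)\gamma^2+p_ia_i^2.$$

Inequality (13) is therefore (15) divided by $\zeta^2$, and Proposition 3 applies. ∎

**Remark 2.** The gap is smaller than 2 in the two extreme regimes. Let $\gamma=0$, $a_1=a_2=a$, $\beta_1=\beta_2=\beta$ and $p_1=p_2=\sigma/(2a)$. Then (15) becomes

$$\frac{\sigma a}{\beta}>2\beta+\lambda+\frac{3\sigma}2+\frac{\sigma^2}{2\lambda}.$$

As $a/\lambda\to\infty$, the choice $\sigma=2\sqrt{\lambda\beta}$ gives cycles at $\beta=(1-o(1))(\lambda a^2/4)^{1/3}$. As $a/\lambda\to0$, the choice $\sigma=2a$ gives cycles at $\beta=(2-o(1))a^2/\lambda$. Corollary 1 is thus asymptotically within the factors $2^{1/3}$ and $4/3$ of the true threshold.

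### 5.3 Difference matrices

**Theorem 4.** Let $H,K$ be the first-order difference matrices of [1]. Let $\alpha_1=\alpha_2=\alpha$, $\beta_1=\beta_2=\beta\ge\lambda$ and $0\le\gamma\le\sqrt{\lambda\beta}$. Put $\rho=\sqrt{\beta/\lambda}$. If

$$\alpha\ge75\,\beta\rho\log(5\rho),$$

then Algorithm 1 has a cycle for some size $n_1=n_2$, some $\Omega$ and some $M$.

*Proof:* Let $\ell=\lceil4\rho\rceil$ and $\nu=\lambda+2\gamma$. Then $4\rho\le\ell\le5\rho$ and $\nu\le3\beta/\rho$.

Take $n_1=n_2=2r+1$, where $r$ is a multiple of $\ell$. Let $R_1,R_2$ reverse the indices, let $I_0=J_0=\{1,\dots,r\}$, and let $e=f$ be the indicator vector of this set. In the block $I_1\times J_0$, observe only the entries whose two indices are divisible by $\ell$. Use the reflected pattern in $I_0\times J_1$, and observe all other entries. This is a symmetric configuration, and $\lambda I+A=\nu I+\alpha\mathcal D$, where $\mathcal D$ is the graph Laplacian of the grid.

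*Reduction to one period.* The matrix $y$ satisfies $(\nu I+\alpha\mathcal D)y=1$ at the unobserved entries of $I_1\times J_0$ and vanishes elsewhere. Let $\hat y$ be the $\ell$-periodic function on $\mathbb Z^2$ that vanishes on $(\ell\mathbb Z)^2$ and satisfies this equation at all other points. By the maximum principle, both functions take values in $[0,1/\nu]$.

At an interior entry of the block, $|y-\hat y|$ is at most $4\alpha/(\nu+4\alpha)$ times its maximum over the four neighbors. It therefore decays geometrically with the distance from the boundary of the block, uniformly in $r$. Consequently each term of (13), divided by $(r/\ell)^2$, tends to the corresponding sum for $\hat y$ over one period as $r\to\infty$. It suffices to verify (13) for $\hat y$ on the torus $(\mathbb Z/\ell\mathbb Z)^2$, with $\|x\|^2=\ell^2$.

*The periodic solution.* On the torus, $\mathcal D$ has the eigenvalues $\chi_k=4\sin^2(\pi k_1/\ell)+4\sin^2(\pi k_2/\ell)$. Define

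$$g(j)=\frac1{\ell^2}\sum_{k\ne0}\frac{\cos(2\pi k\cdot j/\ell)}{\nu+\alpha\chi_k},\qquad h=g(0),\qquad b=\frac{\ell^2}{1+\nu\ell^2h}.$$

Then $(\nu I+\alpha\mathcal D)g=\mathbf 1_{\{0\}}-\ell^{-2}$. It follows that

$$\hat y=b(h-g),\qquad(\nu I+\alpha\mathcal D)\hat y=1-b\,\mathbf 1_{\{0\}}.$$

Since $|g|\le h$ and $g$ has mean zero,

$$\langle\hat y,(\lambda I+A)\hat y\rangle=\sum_j\hat y(j)=bh\ell^2,\qquad\|\hat y\|^2\le2b^2h^2\ell^2 .$$

The function $\hat y$ is symmetric in the two coordinates and vanishes at $0$, so $(A_1\hat y)(0)=(A_2\hat y)(0)=(1-b)/2$. The left side of (13) is therefore at least $(b-1)^2/(2\beta)$. After multiplying by $2\beta/b^2$, we see that it is enough to prove

$$\Big(1-\frac1b\Big)^2>8(\beta\ell h)^2+\frac{\beta h\ell^2}{b}+\frac{\beta\ell^2}{\lambda b^2}.\tag{16}$$

Choose representatives with $|k_1|,|k_2|\le\ell/2$. At most $8n$ frequencies have $\max\{|k_1|,|k_2|\}=n$, and each of them has $\chi_k\ge16n^2/\ell^2$. Thus

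$$h\le\sum_{1\le n\le\ell/2}\frac1{2\alpha n}\le\frac{\log\ell}{\alpha}.$$

The hypothesis now gives $\beta\ell h\le1/15$. Hence $\nu\ell^2h\le15\beta\ell h\le1$ and $b\ge\ell^2/2\ge8$.

The left side of (16) is at least $49/64$, while the right side is at most $\frac8{225}+\frac1{30}+\frac14<\frac12$. Proposition 3 completes the proof. ∎

**Remark 3.** For difference matrices, $a_i\le4\alpha+\gamma$. Corollary 1(a) therefore gives convergence for all tensor sizes when $\beta\ge(\lambda(4\alpha+\gamma)^2/2)^{1/3}$. For fixed $\lambda,\gamma$ and large $\alpha$, Theorem 4 gives cycles at $\beta=c\lambda^{1/3}(\alpha/\log(\alpha/\lambda))^{2/3}$, where $c>0$ is an absolute constant. So the exponent $2/3$ cannot be lowered in a bound that holds for all sizes.

## 6 Parameters of the numerical experiments

Table 1 lists the five parameter settings of [1, Section 5]. For random loss on GÉANT, that paper assigns $\alpha_2$ twice, and we read the second assignment as $\beta_2=10$. Every setting has $\beta_1=\gamma$, and so violates the assumption $\beta_1\gamma>a_1^2$ of [1].

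**Table 1.** Settings for which Theorem 2 gives convergence.

| Data and loss pattern | $\alpha_1,\alpha_2$ | $\beta_1,\beta_2$ | $\lambda$ | $\gamma$ | Criterion |
|---|---|---|---|---|---|
| GÉANT, random and first two structured | 0.1, 200 | 0.01, 10 | 0.001 | 0.01 | Corollary 1(a) |
| GÉANT, last two structured | 0.01, 2 | 0.01, 1 | 0.01 | 0.01 | Corollary 1(a) |
| Abilene, first two structured | 0.1, 2 | 0.01, 1 | 0.001 | 0.01 | (C) with $\kappa=39$ |
| Abilene, last two structured | 0.01, 1 | 0.01, 0.1 | 0.01 | 0.01 | not covered |
| Abilene, random | 0.01, 10 | 0.001, 0.01 | 0.001 | 0.001 | not covered |

Since $n_1=7$, we have $\sigma_1(H^\top H)=2+2\cos(\pi/7)<3.81$. Also $\sigma_1(K^\top K)<4$.

In the first row, the two sides of Corollary 1(a) are below $81$ and above $101$. In the second row, they are below $9$ and above $11$. In the third row, $m_1(39)\ge0.166$ and $m_2(39)\ge1.394$, while the left side of (C) equals $1.4815$.

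Convergence is thus guaranteed in all the GÉANT experiments and in two of the Abilene loss scenarios, whatever the sampling set.

## 7 Conclusion

The ADMM of [1] converges as a whole sequence to a stationary point under Condition (C). For fixed $\lambda$, this condition admits penalties of order $a^{2/3}$, compared with $a^2/\gamma$ in [1] and at least a multiple of $a$ in the general theory cited above. For $\gamma\le\min_i\beta_i$, periodic orbits show that the condition is sharp up to a factor of 2 over regularization matrices with prescribed norms. For difference matrices of unrestricted size, the exponent $2/3$ is optimal.

We do not claim that the limit is a global minimizer. The lower bounds use specially chosen data, sampling sets and starting points, so smaller penalties may suffice for a given instance. The exact worst-case constant remains open.

## References

1. Duan Y, Ling C, Liu J, Yang X. Internet traffic data recovery via a low-rank spatio-temporal regularized optimization approach without d-th order T-SVD. *Front Appl Math Stat.* (2025) 11:1587681.
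2. Zhang Y, Roughan M, Willinger W, Qiu L. Spatio-temporal compressive sensing and internet traffic matrices. In: *Proc ACM SIGCOMM* (2009). p. 267–78.
3. Li C, Chen Y, Li D. Internet traffic tensor completion with tensor nuclear norm. *Comput Optim Appl.* (2024) 87:1033–57.
4. He H, Ling C, Xie W. Tensor completion via a generalized transformed tensor T-product decomposition without t-SVD. *J Sci Comput.* (2022) 93:47.
5. Qin W, Wang H, Zhang F, Wang J, Luo X, Huang T. Low-rank high-order tensor completion with applications in visual data. *IEEE Trans Image Process.* (2022) 31:2433–48.
6. Popa J, Lou Y, Minkoff SE. Low-rank tensor data reconstruction and denoising via ADMM: algorithm and convergence analysis. *J Sci Comput.* (2023) 97:49.
7. Hong M, Luo ZQ, Razaviyayn M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J Optim.* (2016) 26:337–64.
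8. Li G, Pong TK. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J Optim.* (2015) 25:2434–60.
9. Wang Y, Yin W, Zeng J. Global convergence of ADMM in nonconvex nonsmooth optimization. *J Sci Comput.* (2019) 78:29–63.
10. Wang J, Zhao L. Convergence and applications of ADMM on the multi-convex problems. arXiv:1902.10882.
11. Gao W, Goldfarb D, Curtis FE. ADMM for multiaffine constrained optimization. *Optim Methods Softw.* (2020) 35:257–303.
12. Chao Y, Ciebielski M, Etesami J, Khadiv M. Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem. arXiv:2603.11919 (2026).
13. Themelis A, Patrinos P. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J Optim.* (2020) 30:149–81.
14. Lin H, Yang J, Chen S, Ma S. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172 (2026).
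15. Hastie T, Mazumder R, Lee JD, Zadeh R. Matrix completion and low-rank SVD via fast alternating least squares. *J Mach Learn Res.* (2015) 16:3367–402.
16. He B, Yuan X. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer Math.* (2015) 130:567–77.
17. Hong M, Hajinezhad D, Zhao MM. Prox-PDA: the proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. In: *Proc ICML* (2017).
18. Lessard L, Recht B, Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J Optim.* (2016) 26:57–95.
19. Goujaud B, Taylor A, Dieuleveut A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
20. Bolte J, Sabach S, Teboulle M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math Program.* (2014) 146:459–94.
21. Łojasiewicz S. Une propriété topologique des sous-ensembles analytiques réels. In: *Les Équations aux Dérivées Partielles*. Paris: CNRS (1963). p. 87–9.
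22. Sion M. On general minimax theorems. *Pacific J Math.* (1958) 8:171–6.
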